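# Reconstruction in Law of the Trajectories of a Branching Diffusion with Immigration: The Minimax Rate in Dimension One

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stationary one-dimensional branching diffusion with immigration whose particle positions, but not identities, are recorded with step $\Delta$ up to time $T\ge1$. Known algorithms reconstruct the trajectories only partially. We ask for a randomised algorithm that links *all* positions so that its output has nearly the law of the true labelled data.

The unknown diffusion coefficient $\sigma$ is bounded, bounded away from zero and $\beta$-Hölder, $0<\beta\le1$. We also assume bounded drift, rates and offspring numbers, bounded densities for new particles, and tail bounds on the invariant measure. For fixed $T$, the minimax total variation error has exact order $\Delta^{(2\beta-1)/(8\beta+4)}$ if $\beta>1/2$, and it does not tend to zero if $\beta\le1/2$. For Lipschitz $\sigma$, it has order $T^{1/6}\Delta^{1/12}$ whenever $T\le\Delta^{-1/2}/\log^{16}(1/\Delta)$, and it is bounded away from zero whenever $T\ge\Delta^{-1/2}$.

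## Introduction

In a *branching diffusion with immigration* (BDI), finitely many particles travel on the line along independent solutions of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .$$
A particle dies at rate $\kappa(\cdot)$ and is replaced by a random number of offspring, which are scattered in space. Further particles arrive from outside at rate $c$. If only the positions are recorded, at times $0,\Delta,\dots,n\Delta=T$, the links between successive records are lost.

Brandt [3] gave an algorithm that restores some of these links. Berg [2, Theorem 3.4] showed that, for every $\lambda<1/2$, all but an expected fraction $O(\Delta^\lambda)$ of the steps can be linked correctly. He used these steps to fill a regression scheme in the manner of Hoffmann [10], and estimated a Lipschitz $\sigma$ at rate $\Delta^{1/3}$. Hammer, Höpfner and Berg [9] extended the algorithm to $\mathbb R^d$ and to more general branching. Other work estimates the dynamics of particle systems without deciding on links, for example [5] and [16].

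The algorithms in [2], [3] and [9] give up a step when two particles are close. This does not harm a regression scheme, but it breaks the trajectories at every near collision. We determine how far such partial reconstruction can be improved. The algorithm must link every position, and it may randomise. Its error is the total variation distance between the law of its output and the law of the true labelled data. If this error is small, every procedure designed for tracked particles can be run on the output with nearly unchanged distribution. The smallest worst-case error is a version of Le Cam's insufficiency [14]. We know of no earlier upper or lower bound on it for discretely observed diffusing particles.

The first chapter defines the model class (Assumption 1.1) and the error. The second collects estimates for diffusions and for the BDI. Let $0<\beta\le1$ be the Hölder exponent of $\sigma$, let $T\ge1$, and put
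$$\tau:=T\Delta^{\beta-1/2}.$$

In the third chapter, we reverse the order used in [2]: we first estimate $\sigma^2$ without labels and then draw the links. Uniformly over the class, the error is at most a constant times
$$\tau^{1/(4\beta+2)}+\tau^{1/2}\log^4(1/\Delta),$$
see Theorem 3.3. In particular, labelled and unlabelled observation are asymptotically equivalent in Le Cam's sense if $\tau\log^8(1/\Delta)\to0$, with all parameters of the BDI unknown.

In the fourth chapter, we prove that every algorithm has worst-case error at least a constant times
$$\min\{1,\tau^{1/(4\beta+2)}\},$$
see Theorem 4.2. This holds already for zero drift and a known, spatially homogeneous branching mechanism. The two bounds match if $\tau\le\log^{-16}(1/\Delta)$.

The rate has a simple explanation. There are about $T\Delta^{-1/2}$ near collisions. At each one, the algorithm must toss a coin whose bias depends on $\sigma^2$, and $\sigma^2$ is known only up to $n^{-\beta/(2\beta+1)}$. These errors add in squares. For $\beta=1$ and fixed $T$, this gives $\Delta^{-1/4}\cdot\Delta^{1/3}=\Delta^{1/12}$. The difficulty is that collisions are rare events and depend on the same paths from which $\sigma$ is learnt. Lemmas 3.6 and 4.4 handle this dependence without logarithmic loss.

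Several ingredients are borrowed. Gaussian weights on matchings are used in [5]. Simulating additional data from an estimated law is studied for independent samples in [1]. The counting argument in Lemma 3.6 is of the kind used for nearest neighbours in [12], and the hypotheses in Chapter 4 form Assouad's cube [15].

## Chapter 1. The Model and the Reconstruction Problem

### 1.1 Assumptions and Notation

A BDI has the parameter $\theta=(b,\sigma,\kappa,(p_k),(Q_k),c,\nu)$. A particle dying at $x$ leaves $k$ offspring with probability $p_k(x)$, placed according to $Q_k(x,\cdot)$. Immigrants are placed according to $\nu$. We call deaths and immigrations *events*. Fix $0<\beta\le1$ and $K\ge2$.

**Assumption 1.1 (The Class $\Theta_\beta(K)$)**

1. The drift is Lipschitz, with any constant, and $|b|\le K$. Moreover, $1/K\le\sigma\le K$ and $|\sigma(x)-\sigma(y)|\le K|x-y|^\beta$.
2. We have $1/K\le\kappa\le K$ and $0<c\le K$, and a particle has at most $K$ offspring.
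3. The law $\nu$ has a density bounded by $K$. So has the birth position of each offspring, conditionally on the parent's death position and on the number and birth positions of its siblings.
4. The void configuration is a recurrent atom with finite mean return time. Under the invariant probability, the number $\ell$ of particles satisfies $P(\ell=j)\le Ke^{-j/K}$, and the occupation measure $\overline m$ satisfies $\int|x|^3\,\overline m(dx)\le K$. ◊

The exponential bound is Assumption 1.19 of [2], which comes from Hammer [8]. Item 3 takes the place of Assumption 1.14 of [2]. The third moment is an additional requirement.

We use the stationary process on the time axis $\mathbb R$, with filtration $(\mathcal F_t)$. It is the superposition of independent families founded at the times of a Poisson process. The position of particle $u$ is $X^u_t$. Put
$$a:=\sigma^2,\qquad L:=\log(1/\Delta),\qquad \rho:=\sqrt\Delta\,L,\qquad \varepsilon:=\Delta^{\beta/2}L^3 .$$
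We write $\varphi_v$ for the $N(0,v)$ density and $\|\cdot\|$ for the total variation distance, with values in $[0,1]$. Throughout, $T=n\Delta\ge1$ and $\Delta$ is below a sufficiently small constant. In Chapters 2 and 3, the constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on $\beta$ and $K$.

### 1.2 Reconstruction in Law

Let $Y_i$ be the set of positions at time $i\Delta$, let $\ell_i:=|Y_i|$, and let $Y:=(Y_0,\dots,Y_n)$. By Lemma 2.2 below, the positions are almost surely distinct. *Step $i$* is the interval $(i\Delta,(i+1)\Delta]$. Its *pedigree* $\Lambda_i$ states, for each point of $Y_{i+1}$, which of the following holds:

- it is the same particle as a specified $x\in Y_i$;
- it is a proper descendant of a specified $x\in Y_i$;
- its family immigrated during the step.

By the Markov property, the conditional law of $\Lambda=(\Lambda_0,\dots,\Lambda_{n-1})$ given $Y$ is a product $\Pi^\theta(Y)=\bigotimes_i\Pi_i^\theta$, where $\Pi^\theta_i$ depends only on $(Y_i,Y_{i+1})$.

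**Definition 1.2**
A *reconstruction algorithm* is a Markov kernel $R$ that draws a sequence of pedigrees $\widehat\Lambda$ given $Y$. Its *error* is
$$\mathcal E(R,\theta):=\big\|\mathcal L_\theta(Y,\widehat\Lambda)-\mathcal L_\theta(Y,\Lambda)\big\|=E_\theta\big\|R(Y,\cdot)-\Pi^\theta(Y)\big\| .$$
◊

## Chapter 2. Properties of the Particle System

Assumption 1.1 holds in this chapter and the next.

### 2.1 One-Dimensional Diffusions

Let $q_t$ be the transition density of the diffusion, and let $q_t^\kappa$ be that of the diffusion killed at rate $\kappa$. Then $e^{-Kt}q_t\le q^\kappa_t\le q_t$.

**Lemma 2.1**

1. For $t\le1$, we have $q_t(x,y)\le C\varphi_{Ct}(y-x)$.
2. Fix $A\ge1$. For $x,y\in[z-A\rho,z+A\rho]$, with constants that may also depend on $A$,
$$q^\kappa_\Delta(x,y)=\varphi_{a(z)\Delta}(y-x)\,e^{O(\varepsilon)} .$$

**Proof**
For bounded Hölder coefficients with $a$ bounded away from zero, Levi's parametrix construction [7, Chapter 1] gives $q=\sum_{k\ge0}\tilde q*\Psi^{*k}$. Here $*$ is convolution in time and composition in space, and
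$$\tilde q_t(x,y)=\varphi_{a(y)t}(y-x),\qquad \Psi_t(x,y)=\big[\tfrac12(a(x)-a(y))\partial_x^2+b(x)\partial_x\big]\tilde q_t(x,y).$$
With $u=(y-x)/\sqrt t$, we have $|\Psi_t|\lesssim t^{\beta/2-1}(1+|u|)^3\tilde q_t$. Let $0<\gamma\le1$ and $\bar a:=(1+\gamma)\sup a$. Then $\tilde q_t\lesssim\varphi_{\bar at}$ and $|\Psi_t|\lesssim\gamma^{-3/2}t^{\beta/2-1}\varphi_{\bar at}$. Hence the $k$-th term of the series is bounded in absolute value by
$$C\,\frac{(C\gamma^{-3/2}t^{\beta/2})^k}{\Gamma(1+k\beta/2)}\,\varphi_{\bar at}(y-x).\tag{2.1}$$
Taking $\gamma=1$ proves the first part.

For the second part, let $B>A$ be a constant. Outside $[z-B\rho,z+B\rho]$, replace $a$ by its values at the endpoints. The modified coefficient equals $a(z)+O(\rho^\beta)$. Take $\gamma=L^{-2}$ and $t=\Delta$. For $|u|\le2AL$, we have
$$\varphi_{\bar a\Delta}\lesssim\varphi_{a(z)\Delta},\qquad \tilde q_\Delta=\varphi_{a(z)\Delta}\,(1+O(\rho^\beta L^2)).$$
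By (2.1), the modified density is therefore $\varphi_{a(z)\Delta}(y-x)(1+O(\varepsilon))$.

The original and the modified diffusion agree until they leave the interval. By the strong Markov property and the first part, their densities differ by at most $C\Delta^{-1/2}e^{-(B-A)^2L^2/C}$. For $B$ large, this is at most $\varepsilon\,\varphi_{a(z)\Delta}(y-x)$. Killing contributes a factor $e^{O(\Delta)}$. □

### 2.2 Branching Diffusions

Let $\mathcal H^u_t$ be the history up to time $t$, including the genealogy and all event times, but with the path and the birth position of $u$ deleted.

**Lemma 2.2**
On the event that $u$ is alive at time $t$, the conditional density of $X^u_t$ given $\mathcal H^u_t$ is at most $C$.

**Proof**
A living particle has no descendants yet. Conditionally, its path is therefore a diffusion with initial density at most $K$, reweighted by the survival factor $\exp(-\int\kappa)$. If its age $s$ is at most $1$, the density is at most $Ke^K\sup_y\int q_s(x,y)\,dx$. Otherwise, condition also on its path up to time $t-1$; the density is then at most $e^K\sup q_1$. Lemma 2.1 bounds both quantities. □

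Two particles are *close*, written $u\sim v$, if their distance is at most $4\rho$. By Lemma 2.2, for each fixed $k$,
$$E\big[(1+\ell_i)^k\,1\{Y_i\text{ contains a close pair}\}\big]\lesssim\rho .\tag{2.2}$$

**Definition 2.3 (Regular Step)**
Step $i$ is *regular* if every particle that lives through it has a displacement of at most $\rho$, and one of the following holds:

- (a) No event occurs.
- (b) Exactly one event occurs, $Y_i$ contains no close pair, and every new particle ends the step at distance more than $\rho$ from $Y_i$. ◊

**Lemma 2.4**
The probability that step $i$ is not regular is $O(\Delta\rho)$.

**Proof**
A displacement larger than $\rho$ has probability $O(e^{-L^2/C})$. The event rate is at most $K(1+\ell)$, and an event adds at most $K$ particles. Hence two or more events have probability $O(\Delta^2)$. By (2.2), an event together with a close pair has probability $O(\Delta\rho)$.

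If there is exactly one event, apply Lemma 2.2 at time $(i+1)\Delta$ to each of the at most $K$ new particles. The probability that there is exactly one event and some new particle ends within $\rho$ of $Y_i$ is at most $C\rho\,E[\ell_i1\{\text{an event occurs}\}]\lesssim\Delta\rho$. □

## Chapter 3. A Complete Reconstruction Algorithm

### 3.1 Construction of the Algorithm

Let $\mathcal A_i$ be the set of bijections $\pi:Y_i\to Y_{i+1}$ with $|\pi x-x|\le\rho$ for all $x$. For a regular step, $\mathcal A_i\neq\emptyset$ exactly in case (a). Indeed, in case (b), either the cardinalities differ or some new point has no possible partner.

Cut $Y_j$ into *clusters* at all gaps larger than $4\rho$. *Block $j$* consists of steps $j$ and $j+1$. It is *accepted* if $\mathcal A_j$ and $\mathcal A_{j+1}$ are non-empty. Let $Y_j^{(k)}$ be the $k$-th smallest point of $Y_j$. For an accepted block and a cluster of $Y_j$ with set of ranks $J$, put
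$$Z_{j,J}:=\frac{2}{|J|\Delta}\bigg(\sum_{k\in J}\Big[Y^{(k)}_{j+1}-\frac{Y^{(k)}_j+Y^{(k)}_{j+2}}2\Big]\bigg)^2 .\tag{3.1}$$
Summing over a whole cluster removes the need for labels.

**Definition 3.1 (Estimator)**
Fix $i$ and $x$. For $h\in\{1,\frac12,\frac14,\dots\}$, let $I_h(x)$ be the half-open dyadic interval of length $h$ that contains $x$. Consider the accepted blocks $j$ with
$$0\le j\le i-2,\qquad j\equiv i\pmod 2,\qquad Y_j\cap I_h(x)\ne\emptyset .$$
Let $r_i(x)$ be the smallest $h$ for which there are at least $N_h:=\lceil h^{-2\beta}\rceil$ such blocks. For this $h$, take the first $N_h$ of them. In each, evaluate (3.1) for the cluster of the leftmost point of $Y_j\cap I_h(x)$. The estimator $\hat a_i(x)$ is the mean of these values, projected onto $[K^{-2},K^2]$. If no $h$ qualifies, put $r_i(x):=2$ and $\hat a_i(x):=1$. ◊

**Definition 3.2 (The Algorithm $R^*$)**
Given $Y$, treat the steps independently.

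1. If $\mathcal A_i\ne\emptyset$, declare that all particles survive, and link them by $\pi\in\mathcal A_i$ drawn with probability proportional to
$$\exp\Big(-\sum_{x\in Y_i}\frac{(\pi x-x)^2}{2\Delta\,\hat a_i(x^*)}\Big).$$
Here $x^*$ is the leftmost point of the cluster of $x$.
2. If $\mathcal A_i=\emptyset$, identify each point of $Y_{i+1}$ that lies within $\rho$ of some $x\in Y_i$ with that $x$. Declare the remaining points to be descendants of the unmatched point of $Y_i$ if there is one, and immigrants otherwise. If this does not define a unique pedigree, declare all points to be immigrants. ◊

For a regular step of type (b), the second rule returns the true pedigree.

### 3.2 The Error of the Algorithm

**Theorem 3.3**
For $0<\beta\le1$, sufficiently small $\Delta$ and all $T\ge1$,
$$\sup_{\theta\in\Theta_\beta(K)}\mathcal E(R^*,\theta)\lesssim\tau^{1/(4\beta+2)}+\tau^{1/2}L^4 .$$

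The proof needs three lemmas. We may assume $\tau\le1$, so that $n\le\Delta^{-3/2}$.

Call a block *quiet* if no event occurs in it. Define $\tilde r_i$ and $\tilde a_i$ as in Definition 3.1, with two changes: use quiet blocks instead of accepted ones, and sum in (3.1) over the true trajectories of the cluster's particles. If all steps are regular, the quiet and the accepted blocks coincide, and different clusters keep their order during such a block. In that case, $\tilde a_i=\hat a_i$.

Put $e_i(x):=|\tilde a_i(x)-a(x)|$. Let $\mathcal G_i$ be generated by

- the sets $Y_j$ with $0\le j\le i$ and $j\equiv i\pmod2$;
- the indicators that the blocks between them are quiet;
- the true links from $Y_j$ to $Y_{j+2}$ in those blocks that are quiet.

Let $\Omega_i\in\mathcal G_i$ be the event that all these sets have at most $L^2$ points and all these links have length at most $2\rho$. Then $P(\Omega_i^c)\lesssim ne^{-L^2/C}$, which is smaller than any power of $\Delta$.

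**Lemma 3.4**
On $\Omega_i$, for every $x\in Y_i$,
$$E[e_i(x)^2\mid\mathcal G_i]\lesssim\tilde r_i(x)^{2\beta}+\varepsilon^2 .$$

**Proof**
The bandwidth $h=\tilde r_i(x)$ and the selected blocks and clusters are $\mathcal G_i$-measurable. The case $h=2$ is trivial. Given $\mathcal G_i$, the middle positions of all particles in the quiet blocks are independent. For a particle going from $x'$ to $y'$, the middle position $z$ has density proportional to $q^\kappa_\Delta(x',z)\,q^\kappa_\Delta(z,y')$.

Put $U:=(z-\frac{x'+y'}2)/\sqrt\Delta$. By Lemma 2.1, this product is at most $C\Delta^{-1}e^{-U^2/C}$, and it is at least $\Delta^{-1}e^{-CL^2}$ for $|U|\le1$. For a large constant $A$, the region $|U|>AL$ therefore contributes $O(\Delta)$ to the moments of $U$ of order $0,\dots,4$. On $|U|\le AL$, the density of $U$ is proportional to $\varphi_{a(x')/2}\,e^{O(\varepsilon)}$. Thus, conditionally,
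$$EU=O(\varepsilon),\qquad EU^2=\tfrac12a(x')+O(\varepsilon),\qquad EU^4\lesssim1 .$$

A selected cluster meets $I_h(x)$, has at most $L^2$ points, and has diameter at most $4\rho L^2$. Its statistic $Z=\frac2{|J|}(\sum U)^2$ therefore has conditional mean
$$a(x)+O\big(h^\beta+(\rho L^2)^\beta+\varepsilon+L^2\varepsilon^2\big)=a(x)+O(h^\beta+\varepsilon)$$
and a bounded second moment. We average $N_h\ge h^{-2\beta}$ independent such statistics, and the projection does not increase the error. □

If $\mathcal A_i\neq\emptyset$, let $\Gamma_i$ be the law on $\mathcal A_i$ proportional to $\prod_xq^\kappa_\Delta(x,\pi x)$, and let $\tilde\Gamma_i$ be the law in Definition 3.2 computed with $\tilde a_i$. If $\mathcal A_i=\emptyset$, let both be the point mass given by the second rule. Let $H_i^2:=\sum(\Gamma_i^{1/2}-\tilde\Gamma_i^{1/2})^2$ be their squared Hellinger distance.

For distinct particles $u,v$ alive at time $i\Delta$, with positions $X^u,X^v$, define
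$$w_{uv}:=\exp\Big(-\frac{(X^u-X^v)^2}{C_1\Delta}\Big)+\ell_i^4L^4\,1\{u\sim v\}\sum_{u'\notin\{u,v\}}\ \sum_{v'\ne u'}1\{u'\sim v'\},$$
where $C_1$ is a sufficiently large constant.

**Lemma 3.5**
$$E\big[H_i^2\,1\{\text{step }i\text{ is regular}\}\big]\lesssim\rho\varepsilon^2+E\sum_{u\ne v}w_{uv}\big(e_i(X^v)^2+\varepsilon^2\big).$$

**Proof**
Only steps of type (a) contribute. A point without a close neighbour has the same image under all $\pi\in\mathcal A_i$. Hence $H_i=0$ if there is no close pair.

Suppose that there is exactly one close pair $x_1<x_2$. Then $|\mathcal A_i|\le2$, and we may assume $|\mathcal A_i|=2$. Let $y_1<y_2$ be the end positions of the two particles, and put $s:=(x_2-x_1)(y_2-y_1)/\Delta$. By Lemma 2.1, the log-odds of keeping the order against crossing are
$$s/a(x_1)+O(\varepsilon)\ \text{ under }\Gamma_i,\qquad s/\tilde a_i(x_1)\ \text{ under }\tilde\Gamma_i .$$
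As a function of the log-odds $\lambda$, the vector $(\sqrt p,\sqrt{1-p})$ has speed at most $e^{-|\lambda|/2}$. Therefore
$$H_i^2\lesssim\varepsilon^2+e^{-s/C}e_i(x_1)^2 .$$
Unless one of the two displacements exceeds $(x_2-x_1)/4$, we have $s\ge(x_2-x_1)^2/(2\Delta)$. By Lemma 2.1, the expectation of $e^{-s/C}$ over such steps, given $\mathcal F_{i\Delta}$, is thus $\lesssim\exp(-(x_2-x_1)^2/(C_1\Delta))$. The factor $e_i(x_1)$ is $\mathcal F_{i\Delta}$-measurable. By (2.2), the term $\varepsilon^2$ contributes $O(\rho\varepsilon^2)$.

Now suppose that there are at least two close pairs, and let $V$ be the set of points with a close neighbour. Up to a term that does not depend on $\pi$, the logarithms of the two weights differ by at most $C\ell_iL^2(\max_Ve_i+\ell_i\varepsilon)$. Hence
$$H_i^2\lesssim\ell_i^4L^4\sum_{x\in V}\big(e_i(x)^2+\varepsilon^2\big).$$
For every close pair $\{u,v\}$, some other close pair contains a particle $u'\notin\{u,v\}$. So the second term of $w_{uv}$ covers this case. □

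**Lemma 3.6**
We have $E\sum_{u\ne v}w_{uv}\lesssim\sqrt\Delta$ for each $i$, and
$$\sum_{i<n}E\sum_{u\ne v}w_{uv}\,\tilde r_i(X^v)^{2\beta}\lesssim\sqrt\Delta\,\big(n^{1/(2\beta+1)}+T\big).$$

**Proof**
1\. Colour the particles red or blue by independent fair coins. Define $r_i^B$ like $\tilde r_i$, but count a block only if $Y_j\cap I_h(x)$ contains a blue particle. Then $\tilde r_i\le r^B_i$. Moreover, $r_i^B$ depends only on the event times and the blue paths.

At the cost of a factor $8$, we may restrict the sum to blue $v$ and red $u,u'$. We then replace $\tilde r_i$ by $r_i^B$. By Lemma 2.2, we integrate out first $X^{u'}$, where it occurs, and then $X^u$. Since $L^4\rho^2\lesssim\sqrt\Delta$, this gives
$$E\sum_{u\ne v}w_{uv}\,\tilde r_i(X^v)^{2\beta}\lesssim\sqrt\Delta\;E\Big[\ell_i^8\max_{v\text{ blue}}r_i^B(X^v)^{2\beta}\Big].\tag{3.2}$$
The same integration without the bandwidth proves the first claim.

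2\. Let $S_i:=\max_{v\text{ blue}}r^B_i(X^v)$ if block $i$ is quiet and contains a blue particle, and let $S_i:=0$ otherwise. The case that block $i$ is not quiet contributes $O(\Delta)$ to the last expectation in (3.2). It remains to show
$$\sum_{i<n}E[\ell_i^8S_i^{2\beta}]\lesssim n^{1/(2\beta+1)}.\tag{3.3}$$

Fix a dyadic interval $I$ of length $h\le1$. Consider the indices $i$ of one parity for which block $i$ is quiet and starts with a blue particle in $I$. After the first $N_h$ of them, $r_i^B\le h$ on $I$. Covering $[-A,A]$ by such intervals, we obtain for every $A\ge1$
$$\frac1n\sum_{i<n}P(S_i>h)\lesssim\frac{A}{nh^{2\beta+1}}+\overline m(|x|>A)\lesssim\frac A{nh^{2\beta+1}}+A^{-3}.$$
If $t:=nh^{2\beta+1}\ge1$, choose $A=t^{1/4}$. Rounding $h$ to a dyadic value, we get for all $t\ge1$
$$\frac1n\sum_{i<n}P\big(nS_i^{2\beta+1}>t\big)\lesssim t^{-3/4}.$$
So $nS_i^{2\beta+1}$, with $i$ uniformly distributed, has a bounded moment of order $0.7$. Since $2\beta/(2\beta+1)\le2/3<0.7$ and all moments of $\ell_i$ are bounded, Hölder's inequality gives (3.3). □

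**Proof (of Theorem 3.3)**
Let $G$ be the event that all steps are regular. By Lemma 2.4, $P(G^c)\lesssim T\rho\le\tau L$.

Given $Y_i$, a step without events that ends in $Y_{i+1}$ with links $\pi$ has sub-density $e^{-c\Delta}\prod_xq^\kappa_\Delta(x,\pi x)$. By the Markov property, the conditional law of $\Lambda$ given $Y$ and $G$ is therefore $\bigotimes\Gamma_i$. Its distance from $\Pi^\theta(Y)$ is at most $P(G^c\mid Y)$. On $G$, the algorithm draws from $\bigotimes\tilde\Gamma_i$.

Total variation is at most the Hellinger distance, whose square is subadditive over products. Hence
$$\mathcal E(R^*,\theta)\le2P(G^c)+\Big(\sum_{i<n}E\big[H_i^2\,1\{\text{step }i\text{ is regular}\}\big]\Big)^{1/2}.$$
Apply Lemma 3.5. The weights $w_{uv}$ are functions of $Y_i$, so Lemma 3.4 replaces $e_i^2$ by $C(\tilde r_i^{2\beta}+\varepsilon^2)$. By the Cauchy–Schwarz inequality, the events $\Omega_i^c$ contribute less than any power of $\Delta$. By Lemma 3.6, the sum is at most a constant times
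$$n\rho\varepsilon^2+\sqrt\Delta\,n^{1/(2\beta+1)}+\sqrt\Delta\,T\lesssim\tau L^7+\tau^{1/(2\beta+1)} .$$
□

**Corollary 3.7**
If $\tau L^8\to0$, the experiments of observing $Y$ and of observing $(Y,\Lambda)$, indexed by $\Theta_\beta(K)$, are asymptotically equivalent in Le Cam's sense.

**Proof**
In one direction, forget $\Lambda$. In the other, apply $R^*$, which does not depend on $\theta$. □

## Chapter 4. A Lower Bound for All Reconstruction Algorithms

**Assumption 4.1 (A Known Homogeneous Mechanism)**
The drift is zero, and all other parameters except $\sigma$ are fixed. The rate $\kappa>0$ and the law $(p_k)$ do not depend on the position. This law has bounded support and mean less than one. Offspring are displaced from their parent independently, according to a bounded density with finite third moment. The law $\nu$ has a bounded density $\nu(\cdot)$ with finite third moment, which is bounded away from zero on $[0,1]$. ◊

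Let $\Sigma_\beta$ be the set of $\sigma$ with $\frac12\le\sigma\le2$ and $|\sigma(x)-\sigma(y)|\le|x-y|^\beta$. Under Assumption 4.1, all these models lie in $\Theta_\beta(K)$ for a common $K$. Indeed, the population size is a subcritical branching process with immigration that does not depend on $\sigma$. Its stationary law has an exponential tail ([2, Remark 1.21]; it is Poisson if $p_0=1$). The mean size of a family decays exponentially with its age, while the third moment of the position along a line of descent grows polynomially. This bounds the third moment of $\overline m$.

From now on, constants depend on $\beta$ and on the fixed mechanism.

**Theorem 4.2**
Grant Assumption 4.1 and let $0<\beta\le1$. For sufficiently small $\Delta$, all $T\ge1$ and every reconstruction algorithm $R$,
$$\sup_{\sigma\in\Sigma_\beta}\mathcal E(R,\sigma)\gtrsim\min\{1,\tau^{1/(4\beta+2)}\}.$$

### 4.1 Construction of the Hypotheses

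Let $g:\mathbb R\to[0,1]$ be smooth, supported in $[0,1]$ and equal to one on $[\frac14,\frac34]$. For $d\in\mathbb N$, put $h:=1/d$ and $I_k:=[(k-1)h,kh]$. For $\vartheta\in\{-1,1\}^d$, define
$$\sigma_\vartheta(x):=1+\delta\sum_{k=1}^d\vartheta_k\,g(x/h-k+1).$$
We require
$$h\ge C_0\sqrt\Delta,\qquad \delta^2nh\le\alpha^2,\tag{4.1}$$
where the constant $C_0\ge20$ will be chosen large and the constant $\alpha>0$ small. In particular, $\delta\le\alpha$. Let $P_\vartheta$ be the law of $Y$, and let $\vartheta^k$ be $\vartheta$ with its $k$-th sign changed.

We use two classical facts. First, the diffusion is reversible for $\sigma^{-2}(x)\,dx$ and has Dirichlet form $\frac12\int(f')^2dx$. Nash's inequality [4, Theorem 2.1] and reversibility give, for all $t>0$,
$$q_t(x,y)\lesssim t^{-1/2},\qquad\int q_t(x,y)\,dx\lesssim1 .\tag{4.2}$$
The genealogy, including the event times, is independent of the motion. Given the genealogy, the position of each particle therefore has a bounded density at every age.

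Second, let $\Phi'=1/\sigma$. By Girsanov's formula (see [6]), $q_s(x,y)$ equals $\sigma(x)^{1/2}\sigma(y)^{-3/2}\varphi_s(\Phi(y)-\Phi(x))$ times a Brownian bridge expectation of $\exp(-\int_0^sV)$, where $V=(\frac18\sigma'^2-\frac14\sigma\sigma'')\circ\Phi^{-1}$. For $\sigma=\sigma_\vartheta$, we have $|V|\lesssim\delta/h^2$. Hence
$$q_s(x,y)=\sigma(x)^{1/2}\sigma(y)^{-3/2}\,\varphi_s\big(\Phi(y)-\Phi(x)\big)\,e^{O(\delta s/h^2)} .\tag{4.3}$$

Let $B^t_x$ be the law of $(X_\Delta,X_{2\Delta},\dots,X_{\lfloor t/\Delta\rfloor\Delta},X_t)$ for the diffusion started at $x$. The *record* of a family consists of its genealogy and of the positions of its members at birth, at death and at all times in $\Delta\mathbb Z$. The records of the families alive at some time in $[0,T]$ determine $Y$. They form a Poisson process with a finite intensity measure $\mu$.

**Lemma 4.3**
Let unprimed quantities refer to $\vartheta$ and primed ones to $\vartheta^k$. For all $x$ and all $t\le2$,
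$$\|B^t_x-B'^t_x\|\lesssim\alpha,\qquad\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2\lesssim\alpha^2 .$$

**Proof**
Let $s\le\Delta$. By (4.3), both $q_s(x,y)$ and $q'_s(x,y)$ equal
$$\varphi_s(y-x)\exp\big\{O\big(\delta(1+(y-x)^2/s)\big)\big\}.$$
Their $\chi^2$-divergence, and hence their Kullback–Leibler divergence, is therefore $O(\delta^2)$. The two diffusions agree until they hit $I_k$. By the strong Markov property and joint convexity of the divergence, we may multiply this bound by the probability of hitting $I_k$ before time $\Delta$. Thus
$$\mathrm{KL}\big(q_s(x,\cdot),q'_s(x,\cdot)\big)\lesssim\delta^2\psi(x),\qquad\psi(x):=e^{-\operatorname{dist}(x,I_k)^2/(8\Delta)},\qquad\int\psi\lesssim h .$$
The chain rule and (4.2) give
$$\mathrm{KL}(B^t_x,B'^t_x)\lesssim\delta^2\Big(1+\sum_{1\le j\le2/\Delta}\frac h{\sqrt{j\Delta}}\Big)\lesssim\frac{\delta^2h}\Delta\le\alpha^2 .$$
Pinsker's inequality proves the first claim.

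The measures $\mu$ and $\mu'$ have the same genealogical marginal and the same birth kernels. Given the genealogy, a particle with lifetime $\zeta$ makes at most $2+\zeta/\Delta$ recorded transitions. Each starts from a position with bounded density and contributes $O(\delta^2h)$ to the divergence. Let $D$ be the sum of $2+\zeta$ over a family. It bounds the lifetime of the family, and $ED^2<\infty$ by subcriticality. Integrating over the founding time, we get
$$\int\log\frac{d\mu}{d\mu'}\,d\mu\lesssim\frac{\delta^2h}{\Delta}\,E[D(T+D)]\lesssim\delta^2nh\le\alpha^2 .$$
For measures of equal mass, the left side bounds the squared Hellinger distance. □

### 4.2 Properties of Near Collisions

Let $E_{ik}$ be the event that $Y_i=\{x_1,x_2\}$ and $Y_{i+1}=\{y_1,y_2\}$, where $x_1$ lies in the middle fifth of $I_k$ and
$$x_2-x_1\in[\sqrt\Delta,2\sqrt\Delta],\qquad y_2-y_1\in[\sqrt\Delta,2\sqrt\Delta],\qquad|y_1-x_1|\le\sqrt\Delta .$$
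All four points then lie in the interval on which $\sigma_\vartheta=1+\delta\vartheta_k$. Put $M_k:=\sum_{i<n}1_{E_{ik}}$ and $M:=\sum_kM_k$.

The next lemma shows that $\vartheta_k$ remains undecided even on the rare event $E_{ik}$.

**Lemma 4.4**
If $\alpha$ is small enough, then $(P_\vartheta\wedge P_{\vartheta^k})(E_{ik})\gtrsim h\sqrt\Delta$.

**Proof**
Call the total mass of the minimum of two measures their *overlap*. The overlap of product measures is at least the product of the overlaps, and it does not decrease under a measurable map.

Restrict the process of records to the following part of $E_{ik}$. Exactly two families are alive during step $i$. For $j=1,2$, family $j$ consists of one childless immigrant that moves from $x_j$ to $y_j$ during the step. It arrives at time $i\Delta-t_j$ with $t_j\in[1,2]$, and it dies at time $(i+1)\Delta+t_j'$ with $t'_j\in(0,1]$. By the multivariate Mecke formula [13, Theorem 4.4], this restricted law is the image under superposition of the product of the following two measures.

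1\. The first is the law of the whole process of records, restricted to the event that no family is alive during step $i$. The probability of this event is bounded below and does not depend on $\vartheta$. Conditionally on it, the process is Poisson with a restriction of $\mu$ as its intensity. Poisson laws with intensities $\mu,\mu'$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{d\mu}-\sqrt{d\mu'})^2)$, and their overlap is at least half the squared affinity. By Lemma 4.3, the overlap of the first factors is $\gtrsim1$.

2\. The second describes the two immigrants. Reversing their paths before time $i\Delta$, we write it as
$$\prod_{j=1,2}c\kappa p_0\,e^{-\kappa(t_j+\Delta+t_j')}\,\frac{\nu(z_j)\sigma^2(z_j)}{\sigma^2(x_j)}\,q_\Delta(x_j,y_j)\,B^{t_j}_{x_j}(d\omega_j)\,B^{t'_j}_{y_j}(d\omega_j')\,dt_j\,dt_j'\,dx_j\,dy_j ,$$
where $z_j$ is the last coordinate of $\omega_j$. Subcriticality gives $p_0>0$. The fraction is bounded below on $\{z_j\in[0,1]\}$. This set has $B^{t_j}_{x_j}$-probability bounded below, because $E_x(X_t-x-W_t)^2\le2\delta^2$ for $t\le2$.

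For small $\alpha$, Lemma 4.3 now shows that the laws of $\omega_j$ have overlap $\gtrsim1$ on this set, and that the laws of $\omega_j'$ have overlap $\gtrsim1$. By (4.3), $q_\Delta(x_j,y_j)\gtrsim\Delta^{-1/2}$ under both hypotheses. The permitted values of $(x_1,x_2,y_1,y_2)$ have volume $\frac25h\Delta^{3/2}$. So the overlap of the second factors is $\gtrsim h\sqrt\Delta$. □

**Lemma 4.5**
We have $E_\vartheta M^2\lesssim(n\sqrt\Delta)^2$.

**Proof**
Let $F_i$ be the event that $Y_i$ consists of two points at distance at most $2\sqrt\Delta$. Then $M\le\sum_{i<n}1_{F_i}$. Conditioning on the genealogy and on the other particle, we get $P(F_i)\lesssim\sqrt\Delta$.

For $j>i$, condition on $\mathcal F_{i\Delta}$ as well. By (4.2), a particle alive at time $j\Delta$ has conditional density $\lesssim((j-i)\Delta)^{-1/2}$ if it was alive at time $i\Delta$, and $\lesssim1$ otherwise. Hence $P(F_j\mid\mathcal F_{i\Delta})\lesssim(j-i)^{-1/2}+\sqrt\Delta$. Summing gives
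$$E_\vartheta M^2\lesssim n\sqrt\Delta\,(1+\sqrt n+n\sqrt\Delta).$$
Finally, $\sqrt n\le n\sqrt\Delta$ because $T\ge1$. □

**Lemma 4.6**
On $E_{ik}$, each of the two pedigrees in which both particles survive has $\Pi_i^\vartheta$-probability $\gtrsim1$. If $C_0$ is large enough and $\vartheta_k\ne\vartheta'_k$, then $\|\Pi^\vartheta_i-\Pi_i^{\vartheta'}\|\gtrsim\delta$ on $E_{ik}$, whatever the other signs are.

**Proof**
Given $Y_i$, the two pedigrees have sub-densities $q_\Delta(x_1,y_1)q_\Delta(x_2,y_2)$ and $q_\Delta(x_1,y_2)q_\Delta(x_2,y_1)$, times a common factor $e^{O(\Delta)}$. Both are $\gtrsim1/\Delta$.

The total sub-density of $(y_1,y_2)$ is $\lesssim1/\Delta$. Indeed, given the genealogy and the death positions of the parents, the two final positions are independent with densities $\lesssim\Delta^{-1/2}$. This proves the first claim.

Put $s:=(x_2-x_1)(y_2-y_1)/\Delta\in[1,4]$. By (4.3), the log-odds of the two pedigrees are
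$$\frac s{(1+\delta\vartheta_k)^2}+O\Big(\frac{\delta}{C_0^2}\Big).$$
Changing $\vartheta_k$ changes the first term by at least $4\delta$. For large $C_0$, the log-odds under $\vartheta$ and $\vartheta'$ therefore differ by at least $2\delta$. All four probabilities are bounded below, so the probability of one of the two pedigrees changes by $\gtrsim\delta$. □

### 4.3 The Minimax Rate

We use Kontorovich's inequality [11, Theorem 1]: for laws $P_i,P_i'$ on finite sets,
$$\Big\|\bigotimes_iP_i-\bigotimes_iP'_i\Big\|\ge0.17\,\min\Big\{1,\Big(\sum_i\|P_i-P_i'\|^2\Big)^{1/2}\Big\}.\tag{4.4}$$

**Proof (of Theorem 4.2)**
Draw $\vartheta$ uniformly, and draw $Y$ from $P_\vartheta$. Let $\vartheta'$ be a conditionally independent copy of $\vartheta$ given $Y$. Then $(\vartheta,Y)$ and $(\vartheta',Y)$ have the same law. Put
$$N:=\sum_kM_k\,1\{\vartheta_k\ne\vartheta_k'\}.$$
The triangle inequality, (4.4) and Lemma 4.6 give
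$$2\max_\vartheta\mathcal E(R,\sigma_\vartheta)\ge E\big\|\Pi^\vartheta(Y)-\Pi^{\vartheta'}(Y)\big\|\gtrsim E\min\{1,\delta\sqrt N\}.\tag{4.5}$$

With $f_k:=P(\vartheta_k=1\mid Y)$, we have $P(\vartheta_k\ne\vartheta'_k\mid Y)=2f_k(1-f_k)\ge f_k\wedge(1-f_k)$. A minimum of sums is at least the sum of the minima. By Lemma 4.4,
$$EN\ge\sum_{k=1}^d2^{-d}\sum_{\vartheta:\,\vartheta_k=1}\int M_k\,d(P_\vartheta\wedge P_{\vartheta^k})\gtrsim d\,n\,h\sqrt\Delta=n\sqrt\Delta .$$
Since $N\le M$, Lemma 4.5 and the Paley–Zygmund inequality give $P(N\ge\frac12EN)\gtrsim1$. So (4.5) yields
$$\max_\vartheta\mathcal E(R,\sigma_\vartheta)\gtrsim\min\big\{1,\delta(n\sqrt\Delta)^{1/2}\big\}.$$

Let $h_0:=\max\{n^{-1/(2\beta+1)},C_0\sqrt\Delta\}$. Choose $h\in[h_0,2h_0]$ with $1/h\in\mathbb N$, and put $\delta:=\alpha(nh)^{-1/2}$. Then (4.1) holds. Moreover, $\delta\le\alpha h^\beta$, so $\sigma_\vartheta\in\Sigma_\beta$ for small $\alpha$. Finally,
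$$\delta(n\sqrt\Delta)^{1/2}=\alpha\big(\sqrt\Delta/h\big)^{1/2}\gtrsim\min\{1,\tau^{1/(4\beta+2)}\}.$$
□

**Corollary 4.7**
Let $K$ be sufficiently large, $\Delta$ sufficiently small and $T\ge1$.

1. If $\frac12<\beta\le1$ and $T\le\Delta^{1/2-\beta}L^{-16}$, then
$$\inf_R\sup_{\theta\in\Theta_\beta(K)}\mathcal E(R,\theta)\asymp\big(T\Delta^{\beta-1/2}\big)^{1/(4\beta+2)} .$$
For $\beta=1$, this is $T^{1/6}\Delta^{1/12}$.
2. If $T\ge\Delta^{1/2-\beta}$, the minimax error is bounded away from zero. For $\beta\le\frac12$, this covers every $T\ge1$.

**Proof**
In the first case, $\tau^{\beta/(2\beta+1)}\le\tau^{1/4}\le L^{-4}$, so the first term in Theorem 3.3 dominates. Both lower bounds follow from Theorem 4.2. □

**Remark 4.8**

1. Randomisation is necessary, even if $\sigma\equiv1$ is known. Under Assumption 4.1, take $\delta=0$ and $h=1$. Lemmas 4.4 and 4.5 give $P(M\ge1)\gtrsim1$. On this event, Lemma 4.6 keeps the conditional law of $\Lambda$ at a distance $\gtrsim1$ from every point mass. Hence no deterministic completion of the algorithms in [2], [3] or [9] has vanishing error.
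2. Theorem 4.2 concerns algorithms that link the observed positions without altering them. It is not a lower bound for the Le Cam distance in Corollary 3.7, where the positions may be altered as well.
3. In the window $L^{-16}<\tau<1$, our bounds agree only up to a power of $L$. ◊
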